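# A SHORT CONVERGENCE PROOF FOR THE LAVRENTIEV REGULARIZATION OF A STATE-CONSTRAINED LINEAR-QUADRATIC ELLIPTIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev regularization of pointwise state bounds is studied for a linear-quadratic elliptic problem with distributed control, positive control cost and no control bounds. The state equation is assumed to be uniquely solvable and the problem to be feasible. A short proof is given of the theorem of Meyer, Prüfert and Tröltzsch that the regularized optimal controls converge strongly in $L^2$ to the optimal control. It rests on one Hilbert space inequality and uses neither spectral theory, nor weak convergence, nor a Slater point. The elliptic operator need not be symmetric.

**Key words.** Elliptic optimal control, state constraints, Lavrentiev regularization, monotone operators, metric projection

**AMS subject classifications.** 49J20, 49N10, 47H05

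## 1. Introduction.

This note is concerned with the family of optimal control problems

$$(\mathrm P_\lambda)\quad\begin{cases}\text{minimize} & J(y,u):=\dfrac12\displaystyle\int_\Omega (y-y_d)^2\,dx+\dfrac\kappa2\int_\Omega (u-u_d)^2\,dx\\[2mm] \text{subject to} & Ay=u\ \text{ in }\Omega,\qquad \partial_n y=0\ \text{ on }\Gamma,\\[1mm] \text{and} & y_a\le \lambda u+y\le y_b\quad\text{a.e. in }\Omega,\end{cases}$$

where $\kappa>0$ is fixed and $\lambda\ge0$. Problem $(\mathrm P):=(\mathrm P_0)$ has pure state constraints, and the problems with $\lambda>0$ are its Lavrentiev regularizations. Meyer, Prüfert and Tröltzsch [7, Theorem 3.3] showed that the optimal controls of $(\mathrm P_\lambda)$ converge strongly in $L^2(\Omega)$ to that of (P) as $\lambda\downarrow0$. Our aim is a simpler proof of this theorem.

The obstacle is that the feasible sets are in general not nested. In [7], it is overcome in three stages. First, an eigenfunction expansion of the control-to-state operator $S$ shows that the solution $\bar u$ of (P) is the limit of the controls $(\lambda I+S)^{-1}S\bar u$, which are feasible for $(\mathrm P_\lambda)$. This expansion requires $S$ to be self-adjoint. Second, a weak limit of the regularized solutions is extracted and identified by compactness and lower semicontinuity. Third, convergence of the norms turns weak into strong convergence. A similar scheme was used for a one-sided state bound by Meyer, Rösch and Tröltzsch [8], and its abstract form is the convergence of convex sets in the sense of Mosco [9]. The expansion can be replaced by the convergence theorem for Lavrentiev's method for monotone equations, see for instance Hofmann et al. [5], but the other two stages then remain.

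Another approach forms convex combinations with a Slater point and yields convergence rates, see Cherednichenko and Rösch [3], Cherednichenko et al. [2], and the account by Lorenz and Rösch [6, Section 5]. It does not give the full theorem of [7], whose hypotheses do not provide such a point (Remark 3.4).

Our starting point is a classical argument for Yosida approximations: their norms are monotone in the parameter, and the increments of the squared norms dominate the squared distances, so that they form a Cauchy family. We refer to Crandall and Pazy [4] and Brezis [1, Proposition 2.6]. That argument is the case of Lemma 3.1 below in which the convex set is a single point. Our comparison control (3.1) is a two-parameter version of the one in [7].

What we add, and have not found in the literature, is that one further inequality extends the Cauchy argument to least-norm solutions under an arbitrary closed convex constraint, and that a translation then gives the theorem. Thus a single short argument replaces all three stages. Its only tools are the theorems of Riesz and Lax–Milgram and the projection onto a closed convex set. None of the results cited above is used in the proof.

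We work in the setting of [7]. The set $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded Lipschitz domain with boundary $\Gamma$, and $y_d,u_d,y_a,y_b\in L^\infty(\Omega)$. The state equation is understood in the weak sense: $y\in H^1(\Omega)$ and

$$a(y,\varphi):=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,D_jy\,D_i\varphi+c\,y\,\varphi\Big)dx=\int_\Omega u\,\varphi\,dx\qquad\forall\,\varphi\in H^1(\Omega).\tag{1.1}$$

Here $a_{ij},c\in L^\infty(\Omega)$, the matrix $(a_{ij})$ is uniformly elliptic but not necessarily symmetric, and $c\ge0$. The statement of the theorem in [7] presupposes two conditions, which we make explicit and assume throughout:

- Equation (1.1) is uniquely solvable for every $u\in L^2(\Omega)$. This means that $c$ is not the zero function. The form $a$ is then coercive, and $S:u\mapsto y$ is a bounded linear operator in $L^2(\Omega)$.
- Problem (P) has a feasible control.

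The uniform gap between $y_a$ and $y_b$ that is imposed in [7] will not be needed.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $I$ for the identity. The state bounds define the closed convex set
$$K:=\{y\in L^2(\Omega)\mid y_a\le y\le y_b\text{ a.e. in }\Omega\}.$$
For a closed convex set $C\subset L^2(\Omega)$ and $\lambda\ge0$, we put
$$U_\lambda(C):=\{u\in L^2(\Omega)\mid \lambda u+Su\in C\}.$$
This set is again closed and convex. The feasible set of $(\mathrm P_\lambda)$ is $U_\lambda(K)$.

## 2. Optimal controls as projections.

Two properties of $S$ follow directly from (1.1). It is monotone, since $(Su,u)=a(Su,Su)\ge0$. It is injective, since $Su=0$ makes $u$ orthogonal to the dense subspace $H^1(\Omega)$.

Let $H$ be the space $L^2(\Omega)$ with the inner product
$$\langle u,v\rangle:=(Su,Sv)+\kappa\,(u,v).$$
The associated norm $|\cdot|$ is equivalent to $\|\cdot\|$. The operator $S$ is monotone in $H$ as well, because
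$$\langle Su,u\rangle=(S(Su),Su)+\kappa\,(Su,u)\ge0.\tag{2.1}$$
By the Lax–Milgram theorem, $\lambda I+S$ is therefore bijective for every $\lambda>0$. In particular, $U_\lambda(C)\neq\emptyset$ if $\lambda>0$ and $C\ne\emptyset$.

Recall that, for a nonempty closed convex set $M\subset H$, each $x\in H$ has a unique nearest point $P_Mx\in M$, its projection, and that
$$\langle P_Mx-x,\;v-P_Mx\rangle\ge0\quad\forall\,v\in M,\qquad |P_Mx-P_Mx'|\le|x-x'|\quad\forall\,x'\in H.\tag{2.2}$$

The Riesz theorem provides $g\in H$ with $\langle g,u\rangle=(y_d,Su)+\kappa\,(u_d,u)$ for all $u\in H$. Completing the square gives $J(Su,u)=\frac12|u-g|^2+\text{const}$. Hence, for every $\lambda\ge0$, problem $(\mathrm P_\lambda)$ has the unique optimal control
$$\bar u_\lambda=P_{U_\lambda(K)}\,g.\tag{2.3}$$
The optimal control of (P) is $\bar u:=\bar u_0$.

## 3. Passage to the limit.

We begin with the projections of the origin.

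LEMMA 3.1. *Let $C\subset H$ be closed and convex with $U_0(C)\ne\emptyset$. For $\lambda\ge0$, let $z_\lambda$ be the element of least norm $|\cdot|$ in $U_\lambda(C)$. Then $z_\lambda\to z_0$ in $H$ as $\lambda\downarrow0$.*

*Proof:* Let $0\le\mu<\lambda$ and define $w\in H$ by
$$\lambda w+Sw=\mu z_\mu+Sz_\mu.\tag{3.1}$$
The right-hand side belongs to $C$. Thus $w\in U_\lambda(C)$, and (2.2) gives $\langle z_\lambda,w-z_\lambda\rangle\ge0$. Moreover, (3.1) can be written as $(\lambda-\mu)\,w=(\mu I+S)(z_\mu-w)$, so (2.1) gives $\langle w,z_\mu-w\rangle\ge0$. Expanding squares with these two inequalities, we find
$$\begin{aligned}|z_\mu|^2&\ge|w|^2+|z_\mu-w|^2\\&\ge|z_\lambda|^2+|w-z_\lambda|^2+|z_\mu-w|^2\\&\ge|z_\lambda|^2+\tfrac12\,|z_\mu-z_\lambda|^2.\end{aligned}\tag{3.2}$$
As $\lambda\downarrow0$, the numbers $|z_\lambda|^2$ are therefore nondecreasing and bounded by $|z_0|^2$, so they converge. By (3.2) again, $z_\lambda$ is a Cauchy family as $\lambda\downarrow0$. Its limit $z$ satisfies $|z|\le|z_0|$ and $Sz=\lim_{\lambda\downarrow0}(\lambda z_\lambda+Sz_\lambda)\in C$. Since $U_0(C)$ has only one element of least norm, $z=z_0$. ∎

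A translation now yields the convergence theorem.

THEOREM 3.2. *Under the assumptions of Section 1, in particular unique solvability of* (1.1) *and feasibility of* (P)*, the optimal controls $\bar u_\lambda$ of $(\mathrm P_\lambda)$ and $\bar u$ of* (P) *satisfy*
$$\|\bar u_\lambda-\bar u\|\to0\qquad\text{as }\lambda\downarrow0.$$

*Proof:* For each $\lambda\ge0$, the equation $\lambda g_\lambda+Sg_\lambda=Sg$ has exactly one solution $g_\lambda$; for $\lambda=0$ it is $g_0=g$, because $S$ is injective. Lemma 3.1, applied to the set $\{Sg\}$, shows that $g_\lambda\to g$.

Now take $C:=K-Sg$. Then $U_\lambda(C)=U_\lambda(K)-g_\lambda$ for all $\lambda\ge0$. In particular $U_0(C)\neq\emptyset$, and Lemma 3.1 gives $z_\lambda\to z_0$ for the projections $z_\lambda$ of $0$ onto $U_\lambda(C)$. By (2.3), the projection of $g-g_\lambda$ onto the same set is $\bar u_\lambda-g_\lambda$. Hence (2.2) implies
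$$|\bar u_\lambda-g_\lambda-z_\lambda|\le|g-g_\lambda|\qquad\forall\,\lambda\ge0.$$
For $\lambda=0$, this says $\bar u=g+z_0$. For $\lambda\downarrow0$, it gives $\bar u_\lambda\to g+z_0=\bar u$ in $H$, and thus in $L^2(\Omega)$. ∎

REMARK 3.3. *The optimal states converge in $H^1(\Omega)$, since the solution of* (1.1) *depends continuously on $u$. Moreover, the proof of Theorem 3.2 uses only that $S$ is a bounded, injective, monotone linear operator in a real Hilbert space, that $\kappa>0$, and that $K$ is a closed convex set meeting the range of $S$. The convergence of the controls therefore holds in this generality.*

REMARK 3.4. *The hypotheses of* [7] *do not imply the existence of a Slater point. Let $\Omega=(-1,1)^2$, let $y_a=-1$ for $x_1<0$ and $y_a=0$ for $x_1>0$, and put $y_b=y_a+1$. The bounds have a uniform gap and $u=0$ is feasible, so Theorem 3.2 applies. However, no $y\in H^1(\Omega)$ satisfies $y_a+\delta\le y\le y_b-\delta$ with $\delta>0$. Its trace on $\{x_1=0\}$ would be at most $-\delta$ when taken from the left and at least $\delta$ when taken from the right.*
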